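\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\low}{\operatorname{low}}

\title{Sequential Federated Learning in Hierarchical Architecture:\\ Tight Non-IID Convergence Rates on Every Topology}
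\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fed-CHS algorithm of Yan et al.\ trains a federated model without a parameter server (PS). Each edge server (ES) updates the model with its clients and passes it to its least visited neighbor. The existing guarantees have an error floor when the clusters are non-IID. We determine when this floor can be removed, and at what rate, on every connected undirected ES graph. Graphs fall into three types, defined through fractional matchings. After $T$ rounds, the visit counts deviate from linear growth by $O(1)$ on the first type and by $\Theta(\sqrt T)$ on the second. On the third type the visit frequencies have no limit. For strongly convex losses, with $K$ steps per round and gradient variance $\theta^2$, the best learning rates give a worst-case optimality gap of $\Theta(R^{-2}+\theta^2/(KT))$, where $R=T$, $\sqrt T$ or $\ln T$ according to the type. For non-convex losses the corresponding rate is $\Theta(R^{-2/3}+\theta/\sqrt{KT})$. The original round-independent learning rates can reach zero gap exactly when the visit frequencies converge to the data weights. Letting an ES count itself as a neighbor puts every graph in the fastest type.
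\end{abstract}

\section{Introduction}

In hierarchical federated learning (HFL), clients are grouped into clusters, and each cluster is served by an ES. Sequential federated learning (SFL) replaces central aggregation by passing one model from node to node. \citet{yan} combined the two in Fed-CHS. In each round one ES performs $K$ gradient steps with its clients. It then sends the model to the neighboring ES that has been visited least often. This passing rule is deterministic and local, and it uses one transmission between ESs per round.

The guarantees for Fed-CHS do not give convergence on non-IID clusters. For strongly convex losses, Theorem 4.1 and Remark 4.2 of \citet{yan} leave a gap proportional to a heterogeneity quantity $\Delta_{\max}$. For non-convex losses, their Theorem 4.3 leaves $4\theta^2+2\sigma^2$, where $\theta^2$ measures sampling noise and $\sigma^2$ measures heterogeneity. Neither term decreases with the learning rate.

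Those proofs do not use the passing rule. Any proof of convergence has to use it, because the rule decides how much weight each cluster receives. Existing SFL results do not supply this information. The sequence of active clusters is in general neither a sequence of permutations nor a Markov chain on the ESs, and we show that it need not even have limiting frequencies.

In this paper we analyze the passing rule on every connected undirected graph and derive matching upper and lower bounds for training.

\textbf{Contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{Structurally}, we show that the passing rule has exactly three kinds of long-run behavior, and we characterize the graphs of each kind (Theorem~\ref{thm:route}). The main tool is an energy inequality that holds for every way of breaking ties.
\item \textbf{Theoretically}, we obtain the rates in Table~\ref{tab:rates}, with no error floor and no bounded-gradient assumption. They are tight in $T$, $K$ and $\theta$ on each individual graph (Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}). We also give a necessary and sufficient condition for the unmodified algorithm to reach zero optimality gap.
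\item \textbf{Algorithmically}, we attain the strongly convex rates with learning rates that each ES computes from its own visit counter. Allowing an ES to keep the model gives the first row of Table~\ref{tab:rates} on every connected graph, with no additional model transmission.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case error of Fed-CHS under the best learning rates, up to constants independent of $T$, $K$ and $\theta$. The earlier bounds do not tend to zero in any row.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\toprule
Type & Examples & Strongly convex & Non-convex\\
\midrule
I & regular graphs, stars & $T^{-2}+\theta^2/(KT)$ & $T^{-2/3}+\theta/\sqrt{KT}$\\
II & the path on four ESs & $T^{-1}$ & $T^{-1/3}$\\
III & the fork on five ESs & $(\ln T)^{-2}$ & $(\ln T)^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work in Brief}

\textbf{Sequential Federated Learning (SFL)}
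\citet{lilyu} give sharp bounds for SFL when the nodes are visited in a fresh random permutation in every epoch. In our notation, their strongly convex rate depends on $T$ and $K$ as $\tilde O(T^{-2}+\theta^2/(KT))$. With one hop per round, this order requires a complete graph. For a random walk on a general graph, \citet{even} proves a strongly convex rate of $\tilde O(\tau_{\rm mix}/T)$, where $\tau_{\rm mix}$ is the mixing time. Neither rate applies to the route of Fed-CHS.

\textbf{Walks Driven by Visit Counts}
The passing rule is known in robotics as node counting. \citet{koenig} show that its cover time can be superpolynomial. \citet{akash} bound the ratio between the counts of adjacent vertices, and our Lemma~\ref{lem:count} is essentially their observation. Small discrepancy is known for several rules that balance the use of edges, including rotor walks \citep{holroyd} and a true self-avoiding walk \citep{ding}. We know of no earlier classification of the long-run frequencies of node counting. Our type I includes the connected regularizable graphs of \citet{berge}. The minimum-norm construction in Lemma~\ref{lem:eq} is in the spirit of \citet{fujishige}.

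\textbf{Convergence Guarantees for Ordered Gradient Methods}
\citet{lu}, \citet{even} and \citet{koloskova} bound the error under an arbitrary order in terms of partial sums of gradients along that order. Our Lemmas~\ref{lem:sc} and~\ref{lem:nc} are variants of this reduction for varying learning rates. The first uses the shifted iterates of \citet{mishchenko} and \citet{even}. Such reductions give a rate only after the partial sums have been controlled, which is the main task here. Learning rates indexed by a local counter come from asynchronous stochastic approximation \citep{borkar}. Lower bounds for cyclic and shuffled orders appear in \citet{safran}, \citet{rajput} and \citet{cha}. From the last two we borrow the use of a quadratic with different curvatures on the two sides of its minimizer.

\section{Fed-CHS}

\subsection{Problem Setup}

\textbf{FL learning task:}
Let $\cM=\{1,\dots,M\}$, $M\ge2$, index the clusters. Cluster $m$ holds a fraction $\gamma_m>0$ of the data, and $F_m$ is the data-weighted average of its clients' losses. The task is
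\[
\min_{w\in\mathbb R^d}\ F(w)\triangleq\sum_{m\in\cM}\gamma_mF_m(w).
\]

\textbf{Network:}
The ESs form a fixed, connected, undirected graph $G$ on $\cM$, with neighbor sets $\cA(m)$. Loops are allowed and count as edges. A loop at $m$ means that $m\in\cA(m)$.

A \emph{weighting} is a symmetric nonnegative matrix $W$ with $W_{uv}=0$ unless $uv$ is an edge. Its \emph{degrees} are $p_v=\sum_uW_{uv}$. Its \emph{support} is the graph on $\cM$ formed by the edges of positive weight.

\begin{definition}\label{def:type}
The graph $G$ is \emph{balanced} if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item Some weighting has all degrees $p_v=1$. That is, $G$ has a fractional perfect matching.
\item There is a partition $\cM=\cX\cup\cY$ with $\rho=|\cX|/|\cY|>1$ such that no edge lies inside $\cX$, the edges between $\cX$ and $\cY$ connect $\cM$, and some weighting has degrees $p_v=1$ on $\cX$ and $p_v=\rho$ on $\cY$.
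\end{enumerate}
In either case put $|p|=\sum_vp_v$ and $\pi=p/|p|$. A balanced graph has \emph{type I} if some weighting with degrees $p$ has connected support, and \emph{type II} otherwise. A graph that is not balanced has \emph{type III}. We write
\[
R(T)=T\ \text{ (type I)},\qquad R(T)=\sqrt T\ \text{ (type II)},\qquad R(T)=\ln T\ \text{ (type III)}.
\]
\end{definition}

The vector $p$ is unique, since \eqref{eq:sqrt} below identifies $\pi$ as the limiting visit frequency.

\subsection{Algorithm Description}

Let $m(t)$ be the active ES in round $t\ge0$.
\begin{itemize}[leftmargin=*]
\item \textbf{Training within one cluster:} Starting from $w_0^t=w^t$, the ES computes
\begin{equation}\label{eq:update}
w^t_{k+1}=w^t_k-\eta_{t,k}\,g^t_k\quad(0\le k<K),\qquad w^{t+1}=w^t_K.
\end{equation}
Here $g^t_k$ is the aggregate of the clients' stochastic gradients, an estimate of $\nabla F_{m(t)}(w^t_k)$.
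\item \textbf{Passing the model:} With $c_t(v)=|\{1\le s\le t:m(s)=v\}|$, the next ES satisfies
\begin{equation}\label{eq:rule}
m(t+1)\in\arg\min_{u\in\cA(m(t))}c_t(u).
\end{equation}
\end{itemize}
\citet{yan} break ties by dataset size. We allow any start and any tie-breaking that are independent of the gradient samples, and we regard the resulting infinite \emph{route} $(m(t))_{t\ge0}$ as fixed.

Put $\alpha_t=\sum_k\eta_{t,k}$. A schedule $\eta$ is \emph{admissible} if it is deterministic, not identically zero, and $0\le\eta_{t,k}\le1/(LK)$, where $L$ is the smoothness constant. It may depend on $T$ and on the whole route. An admissible schedule is \emph{stationary} if $\eta_{t,k}=\eta_k$, and we then write $\alpha=\sum_k\eta_k$. The schedules in both theorems of \citet{yan} are stationary.

For $\mu$-strongly convex losses we also use the \emph{counter schedule}. Let $N_t(m)=|\{0\le s<t:m(s)=m\}|$, which differs from $c_t(m)$ by at most one. Let $\varphi(x)=x$ if $G$ is balanced and $\varphi(x)=\ln x$ otherwise. With $n_0=\lceil3L/\mu\rceil$, set
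\begin{equation}\label{eq:clock}
A(n)=\frac3\mu\ln\varphi(n+n_0),\qquad
\eta_{t,k}=\frac{\gamma_m}{K}\Big(A(N_t(m)+1)-A(N_t(m))\Big),\quad m=m(t).
\end{equation}
This schedule is admissible because $A'\le1/L$. It uses neither $T$ nor $\pi$.

\textbf{Communication Overhead:}
All schedules considered here use $K$ exchanges inside one cluster and at most one model transmission between ESs per round.

\section{Theoretical Results}

The assumptions are listed in Appendix~\ref{app:ass}. They involve the smoothness $L$, the strong convexity $\mu$, the initial errors $D$ and $\Delta_0$, the heterogeneity levels $\zeta$ and $\sigma$, and a noise level $\theta\in[0,\bar\theta]$.

Throughout, $T\ge2$. The positive constants $c$, $C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $G,\gamma,L,\mu,D,\Delta_0,\zeta,\sigma,\bar\theta$. They do not depend on $T$, $K$, $\theta$, $d$ or the route. The exponent in $M^{O(1)}$ is an absolute constant.

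\subsection{For the passing rule}

\begin{theorem}\label{thm:route}
Every route obeying \eqref{eq:rule} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item On a graph of type I, $\|c_t-t\pi\|_1\le M^{O(1)}$ for all $t$.
\item On a graph of type II, $c\sqrt T\le\max_{t\le T}\|c_t-t\pi\|_1\le6M^2\sqrt T$.
\item On a graph of type III, $c_t/t$ does not converge.
\item There is a set $\emptyset\ne S\subsetneq\cM$, depending only on $G$, such that the route crosses between $S$ and $\cM\setminus S$ at most $CR(T)$ times up to round $T$. On a graph of type III, it crosses at most $C$ times between rounds $T/2$ and $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:route}.
\end{proof}

For a balanced graph, define $B_T=4+\max_{t\le T}\|c_t-t\pi\|_1$. The theorem gives $B_T=\Theta(T/R(T))$.

\subsection{For \texorpdfstring{$\mu$}{mu}-strongly convex loss function}

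\begin{theorem}\label{thm:convex}
Fix $G$, $\gamma$ and a route. Let $\cE_T(\eta)$ be the supremum of $\E F(w^T)-F(w^*)$ over all problems satisfying Assumptions~\ref{ass:basic} and~\ref{ass:sc}.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\inf_{\eta\ \mathrm{admissible}}\cE_T(\eta)=\Theta\Big(\frac1{R(T)^2}+\frac{\theta^2}{KT}\Big).
\]
The counter schedule attains the upper bound. The lower bound holds on one three-dimensional problem that does not depend on $T$, $K$ or $\eta$.
\item If $G$ is balanced and $\gamma=\pi$, every stationary schedule satisfies
\begin{equation}\label{eq:sc-explicit}
\cE_T(\eta)\le L\Big(e^{-\mu\alpha T}D^2+\frac{2L^2\alpha^2B_T^2\zeta^2}{\mu^2}+\frac{2\theta^2\sum_k\eta_k^2}{\mu\alpha}\Big).
\end{equation}
\item For fixed $K$, the infimum of $\cE_T$ over stationary schedules tends to zero as $T\to\infty$ if and only if $G$ is balanced and $\gamma=\pi$. On a graph of type III this infimum is at least $c$ for all $T$ and $K$.
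\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}
Parts (ii) and (iii) concern the algorithm of \citet{yan} without any change.
\begin{itemize}[leftmargin=*]
\item Take $\eta_k=2\ln T/(\mu KT)$, which is admissible for large $T$. Then \eqref{eq:sc-explicit} is $O(R(T)^{-2}\ln^2T+\theta^2\ln T/(KT))$. The floor disappears for arbitrarily heterogeneous clusters, even with $K=1$.
\item For a given route, a stationary schedule does not involve $\gamma$. Hence on every balanced graph \eqref{eq:sc-explicit} holds for the objective $\sum_m\pi_mF_m$, with $D$ and $\zeta$ measured at its minimizer. This is the objective that the unmodified algorithm minimizes.
\item When $\gamma\ne\pi$, or when $G$ has type III, no analysis of the unmodified algorithm can give zero gap. The counter schedule gives zero gap in both cases.
\end{itemize}
\end{remark}

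\subsection{For non-convex loss function}

We measure stationarity by
\[
\cG_T=\frac{\sum_{t<T}\alpha_t\,\E\|\nabla F(w^t)\|^2}{\sum_{t<T}\alpha_t}.
\]
For a stationary schedule this is the average $\frac1T\sum_{t<T}\E\|\nabla F(w^t)\|^2$ used by \citet{yan}.

\begin{theorem}\label{thm:nonconvex}
Fix $G$, $\gamma$ and a route, and consider the problems satisfying Assumptions~\ref{ass:basic} and~\ref{ass:nc}.
\begin{enumerate}[label=(\roman*)]
\item With the supremum taken over these problems,
\[
\inf_{\eta\ \mathrm{admissible}}\ \sup\ \cG_T=\Theta\Big(\frac1{R(T)^{2/3}}+\frac{\theta}{\sqrt{KT}}\Big).
\]
\item If $G$ is balanced and $\gamma=\pi$, every stationary schedule with $L\alpha B_T\le1/5$ satisfies
\begin{equation}\label{eq:nc-explicit}
\cG_T\le\frac{10\Delta_0}{\alpha T}+100L^2\alpha^2B_T^2(\sigma^2+\theta^2)+\frac{10L\theta^2\sum_k\eta_k^2}{\alpha}.
\end{equation}
\end{enumerate}
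\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonconvex}.
\end{proof}

\begin{remark}
In \eqref{eq:nc-explicit}, the terms containing $\sigma$ and $\theta$ vanish with the learning rate. When $\gamma=\pi$, the optimal schedule constructed for part (i) is constant, so the unmodified algorithm attains the optimal rate.
\end{remark}

\section{Examples}

\textbf{Type I.}
A connected regular graph has type I, by scaling its adjacency matrix. So does any graph with a Hamiltonian cycle, by putting weight $1/2$ on the cycle. In both cases $\pi$ is uniform, so the unmodified algorithm converges when the clusters have equal sizes. A star with $M\ge3$ has type I through case (b), with $\pi=1/2$ at the center. For equal cluster sizes, the unmodified algorithm therefore has a floor on this star.

\textbf{Type II.}
Consider a tree with a perfect matching and $M\ge4$. Removing leaves and their partners one pair at a time shows that the matching is the only weighting with unit degrees. Its support is disconnected. Thus the path on four ESs has rate $T^{-1}$ even with exact gradients, while the ring on four ESs has rate $T^{-2}$.

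\textbf{Type III.}
Consider a tree whose two color classes have different sizes and whose smaller class contains a leaf. Case (a) fails because the sizes differ. In case (b), $\cY$ must be the smaller class. The leaf's edge would then have weight $\rho>1$, although its other end has degree $1$. So the tree has type III. An example is the fork with edges $12,13,14,45$.

\textbf{A repair for every topology.}
Add $m$ to $\cA(m)$ for every $m$, so that an ES may keep the model for another round. Put weight $1/M$ on each edge that is not a loop, and use the loops to complete all degrees to $1$. This weighting has connected support, so the new graph has type I. With \eqref{eq:clock}, the strongly convex rate becomes $O(T^{-2}+\theta^2/(KT))$ for every connected network and all data weights. This is the dependence on $T$ and $K$ that \citet{lilyu} obtain for random permutations. Here it holds for the last iterate, without logarithmic factors, under a local passing rule.

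\section{Conclusion}

We classified connected ES graphs by the behavior of the least-visited-neighbor rule and determined the convergence rate of Fed-CHS on each of them. The classification shows when the earlier error floors can be removed by analysis alone, and when the learning rates must change.

We do not claim an optimal dependence on $M$ or $L/\mu$. The lower bounds concern the update \eqref{eq:update} and the two stated error measures, so they do not cover methods with momentum or stored gradients. Directed and time-varying graphs are not treated.

\appendix

\section{Assumptions}\label{app:ass}

\begin{assumption}[Smoothness and bounded variance]\label{ass:basic}
Each $\nabla F_m$ is $L$-Lipschitz. Conditionally on the past, $g^t_k-\nabla F_{m(t)}(w^t_k)$ has mean zero and second moment at most $\theta^2$.
\end{assumption}

\begin{assumption}[Strongly convex case]\label{ass:sc}
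Each $F_m$ is $\mu$-strongly convex, with $0<\mu<L$. The minimizer $w^*$ of $F$ satisfies $\|w^0-w^*\|\le D$ and $\max_m\|\nabla F_m(w^*)\|\le\zeta$, where $D,\zeta>0$.
\end{assumption}

\begin{assumption}[Non-convex case]\label{ass:nc}
We have $F(w^0)-\inf F\le\Delta_0$ and $\|\nabla F_m(w)-\nabla F(w)\|\le\sigma$ for all $m$ and $w$, where $\Delta_0,\sigma>0$.
\end{assumption}

\section{Proof of Theorem~\ref{thm:route}}\label{app:route}

\subsection{Key Lemmas}

The proofs of all lemmas are in Appendix~\ref{app:lemmas}. Write $\one_v$ for the $v$th unit vector and $\low_t(v)=\min_{u\in\cA(v)}c_t(u)$. For an edge $uv$, let $U^{uv}=\one_u\one_v^\top+\one_v\one_u^\top$. This matrix has degree vector $\one_u+\one_v$, also when $u=v$. The weightings are the nonnegative combinations of these matrices.

\begin{lemma}\label{lem:count}
If the route is at $v$ at $n$ of the times in $[s,s')$, then $\low_{s'}(v)\ge\low_s(v)+n/M-1$. Moreover, $N_t(v)+1\ge c(t+1)$ for all $v$ and $t$.
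\end{lemma}

Given a weighting with degrees $p$, let $h_v=\min_{u\in\cA(v)}p_u$. Call an edge $uv$ \emph{tight} if $p_u=h_v$ and $p_v=h_u$. Call the weighting an \emph{equilibrium} if all $p_v\ge1$ and all edges of its support are tight.

\begin{lemma}\label{lem:eq}
If $G$ is balanced, every weighting with the degrees $p$ of Definition~\ref{def:type} is an equilibrium. Its tight edges connect $\cM$, and $p_vh_v\le M$ and $|p|\le2M$. If $G$ has type III, it has an equilibrium whose tight edges do not connect $\cM$.
\end{lemma}

For an equilibrium $W$, define $P_{vu}=W_{vu}/p_v$, $z_t(v)=c_t(v)/p_v$, and
\[
\Psi(z)=\frac12\sum_{u,v}W_{uv}\big(z(u)-z(v)\big)^2,\qquad H_t=\Psi(z_t)+2z_t(m(t+1)).
\]
With $v=m(t)$ and $v'=m(t+1)$, put $\omega_t=(Pz_t)(v)-z_t(v')$. Since $p_u=h_v$ whenever $P_{vu}>0$,
\begin{equation}\label{eq:gap}
\omega_t=\sum_u\frac{W_{vu}}{p_vh_v}\big(c_t(u)-\low_t(v)\big)+\Big(\frac1{h_v}-\frac1{p_{v'}}\Big)c_t(v').
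\end{equation}
Every term on the right is nonnegative.

\begin{lemma}[Energy inequality]\label{lem:energy}
For every equilibrium and every $t\ge1$, we have $H_t-H_{t-1}\le2-2\omega_t$. Consequently $\Psi(z_t)\le2t$ and $\sum_{s=1}^t\omega_s\le t$.
\end{lemma}

On a balanced graph, call an edge \emph{usable} if it has positive weight in some weighting with degrees $p$.

\begin{lemma}\label{lem:full}
A balanced graph has a weighting $W$ with degrees $p$ in which every usable edge has weight at least $M^{-4}$. If its support is connected and bipartite, then at least one of the two sides contains no edge of $G$.
\end{lemma}

\begin{lemma}\label{lem:window}
Let $G$ have type I and let $W$ be as in Lemma~\ref{lem:full}. Put $\beta=M^5$ and $\ell=(10M^3\beta)^2$. If $\sum_{s=t+1}^{t+\ell}\omega_s\le\ell$, then $|z_t(u)-z_t(u')|\le2\beta\ell$ whenever $u$ and $u'$ have a common neighbor in the support of $W$.
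\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:route}}

\textbf{Step 1: an upper bound for all balanced graphs.}
Fix $t$. For $s\le t$, Jensen's inequality and Lemma~\ref{lem:energy} give
\[
|z_s(v)-(Pz_s)(v)|^2\le\Psi(z_s)/p_v\le2t.
\]
Let $uv$ be tight, and suppose that $a=z_t(v)-z_t(u)-\sqrt{2t}$ is positive. For each integer $j$ with $0\le j<p_va$, there is a visit $s\in[1,t]$ to $v$ with $c_s(v)=c_t(v)-j$. At this visit, $c_s(m(s+1))\le c_s(u)$ and $p_{m(s+1)}\ge h_v=p_u$. Hence $z_s(m(s+1))\le z_t(u)$, and $\omega_s\ge a-j/p_v$.

Summing over $j$ gives $t\ge p_va^2/2$, so $a\le\sqrt{2t}$. Thus $z_t$ changes by at most $\sqrt{8t}$ across a tight edge. The tight edges connect $\cM$, and the $p$-weighted mean of $z_t$ is $t/|p|$. Therefore
\begin{equation}\label{eq:sqrt}
\|c_t-t\pi\|_1=\sum_vp_v\Big|z_t(v)-\frac t{|p|}\Big|\le2M\cdot M\sqrt{8t}\le6M^2\sqrt t.
\end{equation}

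\textbf{Step 2: type I.}
Take $W$ from Lemma~\ref{lem:full}. Its support is connected. If the support is not bipartite, put $\chi=0$ and regard $\cM$ as a single class. Otherwise the classes are its two sides $\cU$ and $\cV$, named so that $\cV$ contains no edge of $G$. In that case put $\chi=1$ on $\cU$ and $\chi=-1$ on $\cV$. Define
\[
I_t=\sum_{s=1}^t\chi(m(s)),\qquad x_t=z_t-\frac{t+I_t\chi}{|p|},\qquad E_t=\Psi(x_t)+2x_t(m(t+1)).
\]
In the bipartite case each side has total degree $|p|/2$. So in both cases $x_t$ has $p$-weighted mean zero on each class. Also $P\chi=-\chi$. It follows that $\Psi(z_t)=\Psi(x_t)+2I_t^2/|p|$, and hence
\[
H_t=E_t+\frac2{|p|}\big(t+I_tI_{t+1}\big).
\]

The route never makes two consecutive visits to $\cV$. Thus $I_t\ge-1$ always, and $I_t\ge0$ when $m(t)\in\cU$. The difference
\[
I_tI_{t+1}-I_{t-1}I_t=I_t\big(\chi(m(t))+\chi(m(t+1))\big)
\]
vanishes unless both vertices are in $\cU$, so it is nonnegative. Lemma~\ref{lem:energy} now gives
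\begin{equation}\label{eq:E}
E_t-E_{t-1}\le2-2\omega_t.
\end{equation}

Consider the $\ell$ rounds after time $t$. If their $\omega_s$ sum to more than $\ell$, then $E_{t+\ell}\le E_t$. Otherwise Lemma~\ref{lem:window} applies. Two vertices of one class are joined in the support by an even walk of length at most $2M$. Hence $\|x_t\|_\infty\le2M\beta\ell$, and $E_t\le E^*$ for some $E^*=M^{O(1)}$. In both cases $E_{t+\ell}\le\max\{E_t,E^*+2\ell\}$. Since $E_0=0$, this and \eqref{eq:E} give $E_t\le E^*+4\ell$ for all $t$.

Apply the Cauchy--Schwarz inequality along a support path from a maximum of $x_t$ to a minimum. This gives $\|x_t\|_\infty^2\le M^5\Psi(x_t)$. Thus $E_t\ge M^{-5}\|x_t\|_\infty^2-2\|x_t\|_\infty$, and
\[
X\triangleq\sup_t\|x_t\|_\infty\le M^{O(1)}.
\]

It remains to bound $I_t$ in the bipartite case. If $m(t)$ and $m(t+1)$ are both in $\cU$, then $0\le\omega_t\le2X-2I_t/|p|$, so $I_{t+1}\le|p|X+1$. Before the first such pass and between such passes, the signs $\chi(m(s))$ alternate. Hence $-1\le I_t\le|p|X+1$ for all $t$. This proves (i). Part (iv) is trivial for type I.

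\textbf{Step 3: type II.}
Consider the linear program that maximizes the sum of the coefficients of the non-usable edges, over nonnegative combinations of the $U^{uv}$ with degrees $p$. Its value is zero. By duality there is $\psi\in\mathbb R^M$ such that $\psi^\top p=0$, $\psi_u+\psi_v\ge0$ on every edge, and $\psi_u+\psi_v\ge1$ on every non-usable edge. By \eqref{eq:sqrt}, the number of passes along non-usable edges up to round $T$ is at most
\[
\sum_{t<T}\big(\psi_{m(t)}+\psi_{m(t+1)}\big)=2\psi^\top(c_T-T\pi)+\psi_{m(0)}-\psi_{m(T)}\le C\sqrt T.
\]
By Lemma~\ref{lem:full}, the usable edges do not connect $\cM$. Any one of their components serves as $S$ in (iv).

For large $T$, some vertex $v$ is therefore unvisited during $c\sqrt T$ consecutive rounds before $T$. Over these rounds $c_t(v)-t\pi_v$ falls by $c\pi_v\sqrt T$. This gives the lower bound in (ii), and bounded $T$ is covered by $c_1\ne\pi$. The upper bound is \eqref{eq:sqrt}.

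\textbf{Step 4: type III.}
Take the equilibrium from Lemma~\ref{lem:eq}, and let $S$ be a component of its tight edges. Call a pass $v\to v'$ \emph{slack} if $p_{v'}>h_v$. By \eqref{eq:gap} and Lemma~\ref{lem:count}, a slack pass at a time $t\in[T/2,T]$ has $\omega_t\ge cT$ when $T$ is large. By Lemma~\ref{lem:energy}, there are at most $C$ such passes.

A pass that is not slack has $p_{v'}=h_v$ and $h_{v'}\le p_v$. Hence $p_{v'}+h_{v'}\le p_v+h_v$, with equality only if the edge is tight. The quantity $p_v+h_v$ takes at most $M$ values. So any stretch of the route without slack passes has at most $M-1$ passes along non-tight edges. There are therefore at most $C$ crossings in $[T/2,T]$. Summing over dyadic intervals completes (iv).

Finally, for large $T$ some vertex $v$ is unvisited on an interval $(t,t']\subseteq[T/2,T]$ of length at least $cT$. By Lemma~\ref{lem:count},
\[
\frac{c_t(v)}t-\frac{c_{t'}(v)}{t'}=\frac{c_t(v)}t\Big(1-\frac t{t'}\Big)
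\]
is bounded below by a positive constant. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\subsection{Key Lemmas}

Number the $J=KT$ gradient steps by $j=Kt+k$. Write $w_j$, $\eta_j$, $m_j$ and $g_j=\nabla F_{m_j}(w_j)+\xi_j$ for the quantities at step $j$. Put
\[
\Lambda=\sum_{j<J}\eta_j,\qquad e_j=\sum_{i<j}\eta_i(\one_{m_i}-\gamma).
\]
For a stationary schedule with $\gamma=\pi$, we have $e_{Kt}=\alpha(N_t-t\pi)$. Within a round, $e_j$ moves by at most $2\alpha$ in $\ell_1$. Since $\|N_t-c_t\|_1\le2$, in this case
\begin{equation}\label{eq:e}
\|e_j\|_1\le\alpha B_T\qquad(0\le j\le J).
\end{equation}

\begin{lemma}\label{lem:sc}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:sc} hold and the schedule is admissible. For any deterministic $s_0\in\mathbb R^d$, let $s_j=s_0+\sum_{i<j}\eta_i\nabla F_{m_i}(w^*)$ and $u_j=w_j-w^*+s_j$. Then
\[
\E\|u_{j+1}\|^2\le(1-\mu\eta_j)\E\|u_j\|^2+\frac{L^2}\mu\eta_j\|s_j\|^2+\eta_j^2\theta^2.
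\]
\end{lemma}

For the lower bounds, fix $\emptyset\ne S\subsetneq\cM$ and put $\gamma(S)=\sum_{m\in S}\gamma_m$. Let
\begin{equation}\label{eq:b}
b_m=\tfrac\zeta2\big(1-\gamma(S)\big)\quad(m\in S),\qquad b_m=-\tfrac\zeta2\gamma(S)\quad(m\notin S).
\end{equation}
Then $\sum_m\gamma_mb_m=0$. With $a_\pm=\max\{\pm a,0\}$, define
\begin{equation}\label{eq:hard}
F_m(x,y,\tilde y)=\frac\mu2(x^2+y^2+\tilde y^2)+\frac{L-\mu}2\big(y_-^2+\tilde y_+^2\big)-b_m(y+\tilde y).
\end{equation}
Start at $(D,0,0)$, and add independent uniform $\pm\theta$ noise to the first coordinate of each gradient. This problem satisfies Assumptions~\ref{ass:basic} and~\ref{ass:sc}, with $w^*=0$. Its last two coordinates are deterministic. With $\varepsilon=|y_J|+|\tilde y_J|$, its optimality gap is at least $\frac\mu2\E x_J^2+\frac\mu4\varepsilon^2$.

\begin{lemma}\label{lem:hard}
On the problem \eqref{eq:hard}, every admissible schedule has the following properties.
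\begin{enumerate}[label=(\alph*)]
\item $\E x_J^2\ge D^2(1-\mu/L)^{2L\Lambda}$ and $\E x_J^2\ge c\theta^2/(KT)$.
\item Suppose $\Lambda\ge1/L$. Let $\cJ$ be the longest final segment of steps with $\sum_{j\in\cJ}\eta_j\le2/L$. If $b_{m_j}$ changes sign $r$ times in $\cJ$, then
\[
\varepsilon\ge\frac c{r+1}\qquad\text{and}\qquad\Big|\sum_{i=j}^{J-1}\eta_ib_{m_i}\Big|\le C\sqrt\varepsilon\quad(j\in\cJ).
\]
\end{enumerate}
\end{lemma}

We also use an elementary bound. If a real path $Y$ has total variation $v$ and consists of at most $n$ monotone pieces, then
\begin{equation}\label{eq:pieces}
\int|Y|\,|dY|\ge\frac{v^2}{4n},\qquad\int Y^2\,|dY|\ge\frac{v^3}{12n^2}.
\end{equation}
Indeed, a piece of length $l$ contributes at least $l^2/4$ and $l^3/12$ respectively, and these functions of $l$ are convex.

\subsection{Completing the Proof of Theorem~\ref{thm:convex}}

\textbf{Upper bound in (i).}
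Use \eqref{eq:clock}, and write $\bar t=t+n_0$. By Lemma~\ref{lem:count}, $c\bar t\le N_t(m)+n_0\le\bar t$. Hence
\begin{equation}\label{eq:alpha}
\alpha_t\le C\varphi'(\bar t)/\varphi(\bar t)\le C/R(\bar t).
\end{equation}
On a balanced graph, Theorem~\ref{thm:route} gives $(N_t(m)+n_0)/(\pi_m\bar t)=1+O(1/R(\bar t))$. On a graph of type III, $\ln(N_t(m)+n_0)/\ln\bar t=1+O(1/\ln\bar t)$. Both ratios are bounded away from zero. Taking logarithms,
\begin{equation}\label{eq:A}
A(N_t(m))=A(t)+a_m+O(1/R(\bar t)),
\end{equation}
where $a_m=(3/\mu)\ln\pi_m$ in the balanced case and $a_m=0$ otherwise.

The learning rates used by cluster $m$ before round $t$ sum to $\gamma_m(A(N_t(m))-A(0))$. Choose $s_0=-\sum_m\gamma_ma_m\nabla F_m(w^*)$. Since $\sum_m\gamma_m\nabla F_m(w^*)=0$, \eqref{eq:alpha} and \eqref{eq:A} give $\|s_j\|\le C/R(\bar t)$ throughout round $t$. They also show that the product of the factors $1-\mu\eta_j$ over the rounds after $t$ is at most $C\varphi(\bar t)^3/\varphi(\bar T)^3$. Unrolling Lemma~\ref{lem:sc},
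\[
\E\|u_J\|^2\le\frac C{\varphi(\bar T)^3}\bigg[1+\sum_{t<T}\Big(\frac{\varphi(\bar t)^2\varphi'(\bar t)}{R(\bar t)^2}+\frac{\theta^2}K\varphi(\bar t)\varphi'(\bar t)^2\Big)\bigg].
\]
The bracket is $O(T+\theta^2T^2/K)$ for type I, $O(T^2)$ for type II, and $O(\ln T)$ for type III. The upper bound follows from
\begin{equation}\label{eq:final}
F(w^T)-F(w^*)\le\tfrac L2\|w_J-w^*\|^2\le L\|u_J\|^2+L\|s_J\|^2.
\end{equation}

\textbf{Lower bound in (i).}
Use \eqref{eq:hard} with the set $S$ from Theorem~\ref{thm:route}(iv). Lemma~\ref{lem:hard}(a) gives the noise term. It also gives a constant gap if $\Lambda<1/L$. If $\Lambda\ge1/L$, Lemma~\ref{lem:hard}(b) gives $\varepsilon\ge c/R(T)$.

\textbf{Part (ii).}
Take $s_0=0$. Then $s_j=\sum_me_j(m)\nabla F_m(w^*)$, so $\|s_j\|\le\alpha B_T\zeta$ by \eqref{eq:e}. Unroll Lemma~\ref{lem:sc}, using $\sum_j\mu\eta_j\prod_{i>j}(1-\mu\eta_i)\le1$. This gives
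\[
\E\|u_J\|^2\le e^{-\mu\alpha T}D^2+\frac{L^2}{\mu^2}\alpha^2B_T^2\zeta^2+\frac{\theta^2\sum_k\eta_k^2}{1-e^{-\mu\alpha}}.
\]
Since $\mu\alpha\le1$, the last denominator is at least $\mu\alpha/2$. Now apply \eqref{eq:final}.

\textbf{Part (iii).}
Sufficiency follows from (ii) with $\eta_k=2\ln T/(\mu KT)$.

Let $G$ have type III, and take $S$ from Theorem~\ref{thm:route}(iv). If $\alpha T\le12/L$, Lemma~\ref{lem:hard}(a) gives a constant gap. Otherwise $\cJ$ meets at most $2/(L\alpha)+1\le3/(L\alpha)<T/4$ rounds. Then $r\le C$, so $\varepsilon\ge c$.

Finally, let $G$ be balanced with $\pi_v\ne\gamma_v$ for some $v$, and take $S=\{v\}$. By \eqref{eq:sqrt},
\begin{equation}\label{eq:mean}
\frac1T\sum_{t<T}b_{m(t)}\longrightarrow\frac\zeta2(\pi_v-\gamma_v)\ne0.
\end{equation}
Suppose that stationary schedules, one for each $T$, make the gap tend to zero. Then $\varepsilon\to0$, and $\alpha T\ge1/L$ for large $T$ by Lemma~\ref{lem:hard}(a). Put $n_T=\lceil1/(L\alpha)\rceil\le T$. Since $1/L\le n_T\alpha\le2/L$, the last $n_T$ rounds lie in $\cJ$. By Lemma~\ref{lem:hard}(b), the mean of $b_{m(t)}$ over $[T-n_T,T)$ tends to zero.

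Given $\delta>0$, choose $T_0$ so that this mean has absolute value at most $\delta$ for all $T\ge T_0$. Iterating $T\mapsto T-n_T$ splits $[0,T)$ into such intervals and an initial interval of length less than $T_0$. So the limit in \eqref{eq:mean} has absolute value at most $\delta$. As $\delta$ is arbitrary, this is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

\subsection{Key Lemmas}

We keep the notation $\eta_j$, $\Lambda$ and $e_j$ of Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:nc}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:nc} hold. Let $\lambda\le1/5$ satisfy $L\|e_j\|_1\le\lambda$ for all $j\le J$ and $L\alpha_t\le\lambda$ for all $t<T$. Then
\[
\cG_T\le\frac{10\Delta_0}\Lambda+100\lambda^2(\sigma^2+\theta^2)+\frac{10L\theta^2}\Lambda\sum_{j<J}\eta_j^2.
\]
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:nonconvex}}

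Part (ii) follows from \eqref{eq:e} and Lemma~\ref{lem:nc} with $\lambda=L\alpha B_T$.

\textbf{Upper bound in (i).}
On a balanced graph, take $\eta_{t,k}=a\gamma_{m(t)}/(K\pi_{m(t)})$. The rates used by cluster $m$ before round $t\le T$ sum to $a\gamma_m(t+O(B_T))$. So we may take $\lambda=CaT/R(T)$. Also $\Lambda\ge caT$ and $\sum_j\eta_j^2\le Ca^2T/K$. Choose
\[
aT=\min\big\{c'R(T)^{2/3},\ \sqrt{KT}/\theta\big\},
\]
where the second entry is $+\infty$ if $\theta=0$. For a small constant $c'$ we have $\lambda\le1/5$, which also ensures admissibility. Lemma~\ref{lem:nc} gives
\[
\cG_T\le C\Big(\frac1{aT}+\frac{(aT)^2}{R(T)^2}+\frac{a\theta^2}K\Big)\le C\Big(R(T)^{-2/3}+\frac\theta{\sqrt{KT}}\Big).
\]

On a graph of type III, take $\eta_{t,k}=\frac{a\gamma_m}K\ln\frac{N_t(m)+2}{N_t(m)+1}$ with $m=m(t)$. By Lemma~\ref{lem:count}, the rates used by cluster $m$ before round $t$ sum to $a\gamma_m(\ln(t+1)+O(1))$. So we may take $\lambda=Ca$. Also $\Lambda\ge ca\ln T$ and $\sum_j\eta_j^2\le Ca^2$. The choice $a=c'(\ln T)^{-1/3}$ gives $\cG_T\le C(\ln T)^{-2/3}$.

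\textbf{Lower bound in (i).}
Take $S$ from Theorem~\ref{thm:route}(iv), and define $b_m$ by \eqref{eq:b} with $\sigma$ in place of $\zeta$. Let
\[
F_m(x,y)=\tfrac L2(x^2+y^2)-b_my,\qquad(x_0,y_0)=\big(\sqrt{2\Delta_0/L},\,0\big),
\]
with independent uniform $\pm\theta$ noise in the first coordinate. In this part $(x_t,y_t)$ denotes $w^t$. Put
\[
a_t=1-\prod_k(1-L\eta_{t,k}),\qquad\tau=\sum_{t<T}a_t,\qquad V_x=\sum_{t<T}a_t\E x_t^2,\qquad V_y=\sum_{t<T}a_ty_t^2.
\]
Since $L\alpha_t/2\le a_t\le L\alpha_t$, we have $\cG_T\ge c(V_x+V_y)/\tau$. The claimed rate is bounded by a constant, so we may discard any case in which $\cG_T\ge c$.

First, $\E x_t=x_0\prod_{s<t}(1-a_s)$. Telescoping its square gives $2V_x\ge x_0^2(1-e^{-2\tau})$. If $\tau\le1$, then $\cG_T\ge c$. We may thus assume $\tau>1$, and then $V_x\ge c$.

Second, $(1-1/K)^{K-1}\ge1/e$ implies
\[
\E x_{t+1}^2\ge(1-2a_t)\E x_t^2+e^{-2}\theta^2\sum_k\eta_{t,k}^2.
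\]
Induction over the gradient steps gives $\E x_T^2\le\max\{x_0^2,\theta^2/L^2\}$. Summing over $t$, we get $V_x+1\ge c\theta^2\sum_j\eta_j^2\ge c\theta^2\tau^2/(KT)$.

Third, $\delta_t\triangleq y_{t+1}-y_t=a_t(b_{m(t)}/L-y_t)$. So $y_t$ stays between the two values of $b_m/L$, and $|\delta_t|\le Ca_t$. Its linear interpolation has at most $CR(T)$ monotone pieces. With $b_*=\min_m|b_m|/L$, its total variation is at least $b_*\tau-\sqrt{\tau V_y}$. If $V_y\ge b_*^2\tau/4$, then $\cG_T\ge c$. Otherwise the variation is at least $b_*\tau/2$.

For all real $y$ and $\delta$,
\[
|y+\delta|^3-|y|^3\ge|\delta|^3/8-4y^2|\delta|.
\]
For $|\delta|\ge2|y|$ this follows from $|y+\delta|\ge|\delta|/2$. For $|\delta|<2|y|$ it follows from the convexity of $|y|^3$. Summing over $t$ gives $\sum_t|\delta_t|^3\le C(V_y+1)$. By \eqref{eq:pieces},
\[
\frac{c\tau^3}{R(T)^2}\le\int y^2\,|dy|\le2\sum_t\big(y_t^2|\delta_t|+|\delta_t|^3\big)\le C(V_y+1).
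\]

Since $V_x\ge c$, the additive constants can be absorbed. The three estimates give
\[
\cG_T\ge c\Big(\frac1\tau+\frac{\tau^2}{R(T)^2}+\frac{\theta^2\tau}{KT}\Big)\ge c\Big(R(T)^{-2/3}+\frac\theta{\sqrt{KT}}\Big),
\]
by the AM--GM inequality. \qed

\section{Deferred Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:count}}

Each departure from $v$ increments a neighbor whose count equals the current value of $\low(v)$. So at most $M$ departures occur at each value of $\low(v)$. This gives $n\le M(\low_{s'}(v)-\low_s(v)+1)$.

In particular, $c_t(u)\ge(c_t(v)-1)/M-1$ for every edge $uv$. Some vertex has count at least $t/M$. Following paths from that vertex gives $c_t(u)\ge t/M^M-C$ for all $u$. The second claim follows because $N_t(u)\ge\max\{0,c_t(u)-1\}$. \qed

\subsection{Proof of Lemma~\ref{lem:eq}}

In case (a) of Definition~\ref{def:type}, all edges are tight. In case (b), $h=\rho$ on $\cX$ and $h=1$ on $\cY$, so all edges between $\cX$ and $\cY$ are tight. These edges carry total weight $|\cX|=\rho|\cY|$, which leaves no weight for edges inside $\cY$. Moreover, $p_vh_v=\rho\le M$ and $|p|=2|\cX|$. This proves the claims for balanced graphs.

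On any $G$, choose a weighting that minimizes $\sum_vp_v^2$ subject to all $p_v\ge1$. A minimizer exists because the feasible set is nonempty and closed, and the objective is coercive on it. Suppose $W_{uv}>0$ and some $u'\in\cA(v)$ has $p_{u'}<p_u$. Then $p_u>1$. For small $\delta>0$, adding $\delta(U^{u'v}-U^{uv})$ changes $p$ by $\delta(\one_{u'}-\one_u)$. This preserves feasibility and lowers the objective, a contradiction. Hence $p_u=h_v$, and by symmetry $W$ is an equilibrium.

Suppose its tight edges connect $\cM$. The unordered pair $\{p_v,h_v\}$ is the same at both ends of a tight edge, so it is the same for all $v$. Rescale $W$ so that this pair is $\{1,\rho\}$ with $\rho\ge1$. If $\rho=1$, case (a) holds. Otherwise let $\cX=\{v:p_v=1\}$ and $\cY=\cM\setminus\cX$. Since $h=\rho$ on $\cX$, no edge lies inside $\cX$. All tight edges join $\cX$ to $\cY$, and counting their weight gives $|\cX|=\rho|\cY|$. So case (b) holds. Thus the tight edges cannot connect a graph of type III. \qed

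\subsection{Proof of Lemma~\ref{lem:energy}}

We have $\Psi(z)=z^\top(\operatorname{diag}(p)-W)z$, which is convex. With $v=m(t)$, we also have $z_t=z_{t-1}+\one_v/p_v$. Therefore
\[
\Psi(z_t)-\Psi(z_{t-1})\le2\big(z_t(v)-(Pz_t)(v)\big)=2z_{t-1}(m(t))+\frac2{p_v}-2z_t(m(t+1))-2\omega_t.
\]
Since $p_v\ge1$, this is the first claim. The others follow by summing, because $H_0=0$, $H_t\ge\Psi(z_t)\ge0$ and $\omega_s\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:full}}

Consider the polytope of nonnegative matrices $Z$, not necessarily symmetric, that are supported on the edges of $G$ and have row and column sums $p$. Its constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular. The entries of its vertices are thus integers in case (a), and integer multiples of $1/|\cY|$ in case (b).

For each usable edge $uv$, choose a vertex $Z$ with $Z_{uv}>0$, so that $Z_{uv}\ge1/M$. Average the resulting matrices $(Z+Z^\top)/2$, of which there are at most $M^2$. Each usable edge receives weight at least $1/(2M^3)\ge M^{-4}$.

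Now suppose the support is connected and bipartite, and $G$ has an edge $f$ inside one side and an edge $f'$ inside the other. The degree vector of $U^f+U^{f'}$ has equal sums on the two sides. The vectors $\one_u+\one_v$, over the edges of a connected bipartite graph, span all vectors with this property. So some symmetric matrix $Z'$ on the support has the same row sums as $U^f+U^{f'}$. For small $\delta>0$, the matrix $W+\delta(U^f+U^{f'}-Z')$ is a weighting with degrees $p$. Then $f$ is usable but is not in the support of $W$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

Write $u\sim v$ if $W_{uv}>0$. By \eqref{eq:gap} and Lemmas~\ref{lem:eq} and~\ref{lem:full},
\begin{equation}\label{eq:flat}
0\le c_s(u)-\low_s(v)\le\beta\omega_s\qquad\text{if }u\sim v=m(s).
\end{equation}
Let $\cJ=\{t+1,\dots,t+\ell\}$ and $q=\sqrt\ell$. Call $s\in\cJ$ \emph{good} if $\omega_s\le q$. At most $q$ times in $\cJ$ are not good. For an interval $\cI\subseteq\cJ$, let $n_\cI(v)$ be the number of visits to $v$ during $\cI$.

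We first show that
\begin{equation}\label{eq:one}
n_\cI(v)\le Mn_\cI(u)+4M\beta q\qquad(u\sim v).
\end{equation}
This is clear if $v$ has no good visit in $\cI$. Otherwise, let $s$ be its first good visit and $s'$ its last visit in $\cI$. There are at least $n_\cI(v)-q-1$ visits to $v$ in $[s,s')$. By \eqref{eq:flat} and Lemma~\ref{lem:count},
\[
n_\cI(u)\ge c_{s'}(u)-c_s(u)\ge\low_{s'}(v)-\low_s(v)-\beta q\ge\frac{n_\cI(v)-q-1}M-1-\beta q.
\]
This implies \eqref{eq:one}.

Next we show that
\begin{equation}\label{eq:two}
n_\cJ(u)\le n_\cJ(u')+14M\beta q\qquad(u\sim v\sim u').
\end{equation}
By \eqref{eq:one} with $u$ and $v$ exchanged, an interval with at most $q+1$ visits to $v$ has at most $6M\beta q$ visits to $u$. This settles the case in which $v$ has no good visit. Otherwise, let $s$ and $s'$ be its first and last good visits. By \eqref{eq:flat}, $u$ has at most $2\beta q$ more visits than $u'$ during $(s,s']$. Each of the two remaining intervals of $\cJ$ contains at most $q+1$ visits to $v$. Adding the three contributions gives \eqref{eq:two}.

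Suppose some $v_0$ is unvisited during $\cJ$, and take $v_1\sim v_0$. By \eqref{eq:one}, $n_\cJ(v_1)\le4M\beta q$. Every vertex is joined to $v_0$ or $v_1$ by an even walk of length at most $M$ in the support. By \eqref{eq:two}, every vertex has at most $4M\beta q+7M^2\beta q\le9M^2\beta q$ visits. Then $q^2=\ell\le9M^3\beta q$, contradicting $q=10M^3\beta$.

So every $v$ is visited at some $s\in\cJ$, and $\omega_s\le\ell$. For $u\sim v\sim u'$, \eqref{eq:flat} gives $|c_t(u)-c_t(u')|\le\beta\ell+\ell$. The claim follows because $p_u=p_{u'}=h_v\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:sc}}

Write $f=F_{m_j}$ and $\bar w=w^*-s_j$, so that $u_j=w_j-\bar w$. Then
\[
u_{j+1}=\big[u_j-\eta_j(\nabla f(w_j)-\nabla f(\bar w))\big]-\eta_j\big(\nabla f(\bar w)-\nabla f(w^*)\big)-\eta_j\xi_j.
\]
For $\eta_j\le1/L$, the map $w\mapsto w-\eta_j\nabla f(w)$ is $(1-\mu\eta_j)$-Lipschitz. So the conditional mean of $u_{j+1}$ has norm at most
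\[
(1-\mu\eta_j)\|u_j\|+\mu\eta_j\cdot\frac L\mu\|s_j\|.
\]
Square this bound using convexity, and add the conditional variance, which is at most $\eta_j^2\theta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

By Bernoulli's inequality,
\begin{equation}\label{eq:bern}
1-\mu\eta\ge(1-\mu/L)^{L\eta}\qquad(0\le\eta\le1/L).
\end{equation}

(a) The second moments $v_j=\E x_j^2$ satisfy $v_{j+1}=(1-\mu\eta_j)^2v_j+\eta_j^2\theta^2$. Together with \eqref{eq:bern}, this gives the first bound. For $\theta>0$, the Cauchy--Schwarz inequality gives
\[
1=\big((1-\mu\eta_j)+\mu\eta_j\big)^2\le v_{j+1}\big(1/v_j+\mu^2/\theta^2\big).
\]
Hence $1/v_J\le D^{-2}+\mu^2KT/\theta^2$. The second bound follows since $\theta\le\bar\theta$.

(b) The difference $d_j=y_j-\tilde y_j$ satisfies $d_0=0$ and
\[
d_{j+1}=(1-\mu\eta_j)d_j+(L-\mu)\eta_j\big((y_j)_-+(\tilde y_j)_+\big).
\]
All terms are nonnegative, and $d_J\le\varepsilon$. By \eqref{eq:bern}, the product of the factors $1-\mu\eta_j$ over $\cJ$ is at least $(1-\mu/L)^2$. Therefore
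\[
\max_{j\in\cJ}d_j\le C\varepsilon,\qquad\sum_{j\in\cJ}\eta_j\big((y_j)_-+(\tilde y_j)_+\big)\le C\varepsilon.
\]
Since $|y_j|\le(y_j)_-+(\tilde y_j)_++d_j$, we obtain $\sum_{j\in\cJ}\eta_j|y_j|\le C\varepsilon$.

Let $Y_j=\sum_{i=j}^{J-1}\eta_ib_{m_i}$ and $\delta_j=Y_{j+1}-Y_j$. The update gives $|y_{i+1}-y_i-\eta_ib_{m_i}|\le L\eta_i|y_i|$. Summing over $i\ge j$ yields $|Y_j|\le|y_j|+C\varepsilon$ on $\cJ$. Hence
\[
Q\triangleq\sum_{j\in\cJ}|Y_j||\delta_j|\le C\varepsilon.
\]
Because $Y_J=0$, telescoping $Y_j^2$ gives $\sum_{j\in\cJ}(2Y_j\delta_j+\delta_j^2)\le0$. So $\sum_{j\in\cJ}\delta_j^2\le2Q$. Along the linear interpolation of $Y$ over $\cJ$,
\[
\int|Y|\,|dY|\le Q+\frac12\sum_{j\in\cJ}\delta_j^2\le C\varepsilon.
\]
The integral is at least $\frac12\max_{j\in\cJ}Y_j^2$, which proves the second claim.

The maximality of $\cJ$ implies $\sum_{j\in\cJ}\eta_j\ge1/L$. So $Y$ has total variation at least $\min_m|b_m|/L$. It has at most $r+1$ monotone pieces, and \eqref{eq:pieces} proves the first claim. \qed

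\subsection{Proof of Lemma~\ref{lem:nc}}

Let $u_j=w_j+\sum_me_j(m)\nabla F_m(w_j)$, so that $u_0=w^0$. The entries of $e_j$ sum to zero, so $\|u_j-w_j\|\le\sigma\|e_j\|_1$. Hence $a_j=\nabla F(u_j)-\nabla F(w_j)$ has norm at most $\lambda\sigma$. Direct substitution gives
\[
u_{j+1}-u_j=-\eta_j\big(\nabla F(w_j)+\xi_j\big)+\sum_me_{j+1}(m)\big(\nabla F_m(w_{j+1})-\nabla F_m(w_j)\big).
\]
We can write the last sum as $-\eta_jr_j$ with $\|r_j\|\le\lambda\|g_j\|$. Put $\Gamma_j=\E\|\nabla F(w_j)\|^2$. Then
\begin{equation}\label{eq:g}
\E\|g_j\|^2\le2\Gamma_j+2\sigma^2+\theta^2.
\end{equation}
By Young's inequality,
\[
-\big\langle\nabla F(w_j)+a_j,\ \nabla F(w_j)+r_j\big\rangle\le-\tfrac34\|\nabla F(w_j)\|^2+\tfrac52\big(\|a_j\|^2+\|r_j\|^2\big).
\]
Also $\E\langle\nabla F(u_j),\xi_j\rangle=0$. Smoothness, \eqref{eq:g} and $L\eta_j\le\lambda\le1/5$ now give
\begin{align*}
\E F(u_{j+1})-\E F(u_j)
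&\le\eta_j\Big(-\tfrac34\Gamma_j+\tfrac52\lambda^2\sigma^2+\tfrac52\E\|r_j\|^2\Big)+L\eta_j^2\big(\Gamma_j+\theta^2+\E\|r_j\|^2\big)\\
&\le-\tfrac14\eta_j\Gamma_j+9\eta_j\lambda^2(\sigma^2+\theta^2)+L\eta_j^2\theta^2.
\end{align*}
Summing over $j$,
\begin{equation}\label{eq:sum}
\sum_j\eta_j\Gamma_j\le4\Delta_0+36\lambda^2(\sigma^2+\theta^2)\Lambda+4L\theta^2\sum_j\eta_j^2.
\end{equation}

It remains to pass to the first iterate of each round. We have $\|w^t_k-w^t\|^2\le\alpha_t\sum_i\eta_{t,i}\|g^t_i\|^2$ and $\|\nabla F(w^t)\|^2\le2\|\nabla F(w^t_k)\|^2+2L^2\|w^t_k-w^t\|^2$. Multiply the second inequality by $\eta_{t,k}$, sum over $k$, and use \eqref{eq:g}. This gives
\[
\alpha_t\E\|\nabla F(w^t)\|^2\le(2+4\lambda^2)\sum_k\eta_{t,k}\Gamma_{Kt+k}+4\lambda^2\alpha_t(\sigma^2+\theta^2).
\]
Sum over $t$, apply \eqref{eq:sum} with $2+4\lambda^2\le5/2$, and divide by $\Lambda$. \qed

\end{document}
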